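\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Adaptive powers correlations of illiquid assets:\\ an elementary proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The autocorrelations of powers of returns, centered by kernel smoothing, are revisited. The main result of Patilea and Ra\"{\i}ssi (2021) states that they are equivalent, uniformly in the bandwidth, to asymptotically normal statistics built on the true mean. We give a short argument in which Parseval's identity and Doob's inequality replace $U$-process theory. It shows that the equivalence is false in its stated generality, because a deterministic term is missing. We prove the statement with this term restored, under assumptions weaker than the original ones. The original conclusion follows in every case where it is true, and these cases are characterized. With one-sided kernel weights, the same proof gives the original conclusion for the whole model, structural breaks included.
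\end{abstract}

\section{Introduction}

Volatility clustering is usually detected through the sample autocorrelations of $|r_t|^\delta$, where $r_t$ is a return and $\delta>0$. For an illiquid asset, a drift in the frequency of zero returns can be mistaken for such clustering. Patilea and Ra\"{\i}ssi (2021), hereafter PR, therefore center $|r_t|^\delta$ at its time-varying mean. Their main result is the null distribution of the resulting statistics, and it has two parts. With a known mean, the autocorrelations are asymptotically normal (their Propositions 3.1 and 3.4). Estimating the mean by kernel smoothing changes them by $o_p(n^{-1/2})$, uniformly in the bandwidth (their Proposition 4.1).\footnote{All references to PR concern the arXiv version of April 2021. Their results on uncorrected statistics and on alternatives are not discussed here.}

For the first part, PR combine a martingale central limit theorem with a law of large numbers for mixingales. For the second, they sketch an argument based on the maximal inequalities of Sherman (1994) for degenerate $U$-processes, and refer for details to Patilea and Ra\"{\i}ssi (2014), the closest earlier work. Ra\"{\i}ssi (2022) gives a shorter calculation for the zero-return indicators, with a single bandwidth sequence and a probability treated as continuous. Truquet (2017) obtains related plug-in results for ARCH models with Lipschitz coefficients, also with deterministic bandwidths.

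The idea of the present proof is to remove the bandwidth before taking any expectation. By summation by parts, the Fourier transforms of all the admissible kernel weights lie below a single function. The quadratic error terms are then bounded by one integral whose mean is immediate. The linear terms are bounded by one maximum of short partial sums. No covering numbers are needed, and the kernel need not be smooth.

One deterministic term remains, the sum of the squared smoothing biases. It is not negligible if the mean jumps or, for the weights of PR, if the mean does not vanish at the ends of the sample. Proposition 4.1 of PR therefore cannot be proved as printed. We prove its corrected form, determine exactly when the printed form holds, and give weights for which it always holds.

Several ingredients are borrowed. Writing a kernel quadratic form as an integrated periodogram is classical in spectral estimation; see Parzen (1957), and de Jong and Davidson (2000) for a related Fourier argument. The blocks in our central limit theorem are those of Hoeffding and Robbins (1948). Breaks are known to bias locally centered autocovariances; see Casini, Deng and Perron (2021), and Tecuapetla-G\'omez and Munk (2017) for a remedy by differencing. One-sided smoothers are standard in regression with jumps, see M\"uller (1992). Estimating the two factors of a product on separate data is in the spirit of Newey and Robins (2018).

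Section \ref{frame} sets out the model. The known mean is treated in Section \ref{known}, and the estimated mean in Section \ref{adapt}. Section \ref{concl} concludes, and the proofs follow the references.

\section{The framework}\label{frame}

The observations are $r_t=a_t\sigma_t\eta_t$, $1\le t\le n$, with $a_t\in\{0,1\}$. They form a triangular array whose row index $n$ is omitted. The power $\delta>0$ and the number of lags $m\ge1$ are fixed.

\begin{assumption}[Independence and moments]\label{A1}
For each $n$, the pairs $(\eta_t,a_t)$ are independent. The law of $\eta_t$ given $a_t=1$ depends on neither $t$ nor $n$. The moments $\kappa_j=E(|\eta_t|^{j\delta}\mid a_t=1)$ satisfy $\kappa_1>0$ and $\kappa_4<\infty$.
\end{assumption}

\begin{assumption}[Time-varying probability and variance]\label{A2}
We have $p_t:=P(a_t=1)=g(t/n)$ and $\sigma_t=v(t/n)$, for deterministic functions with $0<g<1$ and $0<\inf v\le\sup v<\infty$. Both are Lipschitz on each member of a finite partition of $(0,1]$ into intervals.
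\end{assumption}

These conditions follow from the hypotheses of Proposition 3.1 of PR, and from those of their Proposition 3.4. The variables $X_t=|r_t|^\delta$ are independent, with bounded fourth moments, mean $\mu_t=f(t/n)$ and variance $s(t/n)$, where
\[
f=\kappa_1v^\delta g,\qquad s=v^{2\delta}(\kappa_2g-\kappa_1^2g^2).
\]
Both functions are positive and piecewise Lipschitz. Put
\[
S=\int_0^1s(u)\,du,\qquad \zeta=S^{-2}\int_0^1s^2(u)\,du .
\]

\section{Statistics with a known mean}\label{known}

For two centering sequences $F$ and $F'$, let
\begin{equation}\label{def}
\gamma(h)=\frac1n\sum_{t=1+h}^n(X_t-F_t)(X_{t-h}-F'_{t-h}),\qquad
\Gamma[F,F']=\left(\frac{\gamma(h)}{\gamma(0)}\right)_{1\le h\le m}.
\end{equation}
Write $F^\star=(\sum_tX_t/\sum_tF_t)F$ for the multiple of $F$ with the same average as $X$. The two corrected statistics of PR are\footnote{PR print $\mu_t$ instead of $\mu_{t-h}$ in the second factor of $\widehat\Gamma_{ns,\sigma}$. This changes $n\gamma(h)$ by $\sum_{t>h}(X_t-\mu_t)(\mu_{t-h}-\mu_t)$, which is centered with bounded variance. The results hold for either version.}
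\[
\widehat\Gamma_{ns,\sigma}=\Gamma[\mu,\mu],\qquad \widehat\Gamma_{ns}=\Gamma[p^\star,p^\star].
\]
As in PR, the statistics indexed by $ns$ are considered only when $v$ is constant. A statement without an index applies to both kinds.

\begin{proposition}\label{clt}
Under Assumptions \ref{A1} and \ref{A2}, $\sqrt n\,\widehat\Gamma\stackrel{d}{\longrightarrow}\mathcal N(0,\zeta I_m)$.
\end{proposition}

Expanding the squares in $\zeta$ gives the variances of PR, so their Propositions 3.1 and 3.4 are recovered in full.

\section{Data-driven statistics}\label{adapt}

\begin{assumption}[Kernel and bandwidths]\label{A3}
The kernel $K$ is a bounded symmetric density, non-increasing on $[0,\infty)$, with $\int|u|K(u)\,du<\infty$. The bandwidth $b$ ranges over $\mathcal B_n=[c_{\min}b_n,c_{\max}b_n]$, where $0<c_{\min}<c_{\max}<\infty$, $nb_n^4\to0$, and $nb_n^{2+\nu}\to\infty$ for some $\nu>0$.
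\end{assumption}

This is Assumption 6 of PR without its conditions on the derivative and the Fourier transform of $K$. Let $w_{tj}=(nb)^{-1}K((t-j)/(nb))$ for $1\le t,j\le n$. One proof will cover three choices of smoothing matrices $W$ and $W'$.
\begin{itemize}
\item[(W1)] The weights of PR: $W_{tj}=W'_{tj}=w_{tj}$.
\item[(W2)] Normalized weights: $W_{tj}=W'_{tj}=w_{tj}/\sum_{i=1}^nw_{ti}$.
\item[(W3)] One-sided weights: $W_{tj}=2w_{tj}1_{\{j>t\}}$ and $W'_{tj}=2w_{tj}1_{\{j<t\}}$.
\end{itemize}
Primes never denote transposition. The adaptive statistics are
\[
\widetilde\Gamma_{ns,\sigma}=\Gamma[WX,W'X],\qquad
\widetilde\Gamma_{ns}=\Gamma[(Wa)^\star,(W'a)^\star].
\]
Under (W1) they are exactly those of PR, whose Proposition 4.1 asserts that
\begin{equation}\label{equiv}
\sup_{b\in\mathcal B_n}\sqrt n\,\big|\widetilde\Gamma-\widehat\Gamma\big|\stackrel{p}{\longrightarrow}0 .
\end{equation}
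To state the main result, introduce the deterministic quantities
\[
d=\mu-W\mu,\qquad d'=\mu-W'\mu,\qquad \beta_n(b)=\frac1{nS}\sum_{t=1}^nd_td'_t .
\]

\begin{proposition}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, for each of (W1)--(W3),
\[
\sup_{b\in\mathcal B_n}\sqrt n\,\big|\widetilde\Gamma-\widehat\Gamma-\beta_n(b)(1,\dots,1)^\top\big|\stackrel{p}{\longrightarrow}0 .
\]
\end{proposition}

Whether \eqref{equiv} holds is now a question about $f$ alone. We say that $f$ has a jump if $f(u+)\ne f(u-)$ for some $u\in(0,1)$.

\begin{proposition}\label{when}
Under Assumptions \ref{A1}--\ref{A3}, the equivalence \eqref{equiv} holds
\begin{itemize}
\item[(i)] for (W1), if and only if $f$ has no jump and $f(0+)=f(1-)=0$;
\item[(ii)] for (W2), if and only if $f$ has no jump;
\item[(iii)] for (W3), always.
\end{itemize}
When it holds, $\sqrt n\,\widetilde\Gamma\stackrel{d}{\longrightarrow}\mathcal N(0,\zeta I_m)$ for any data-driven bandwidth in $\mathcal B_n$. When it fails, $\beta_n(b)$ lies between two positive multiples of $b_n$ for large $n$, and every component of $\sqrt n\,\widetilde\Gamma$ tends to $+\infty$ in probability.
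\end{proposition}

\begin{example}[A single break in liquidity]
Let $v=1$, and let the $\eta_t$ be independent standard normal variables, independent of $(a_t)$. Take $g=1/3$ on $(0,1/2]$ and $g=2/3$ on $(1/2,1]$, the Gaussian kernel, and $b_n=n^{-1/3}$. All the hypotheses of PR hold. Yet $\sqrt n(\widetilde\Gamma-\widehat\Gamma)$ is of exact order $n^{1/6}$, under both (W1) and (W2).
\end{example}

\begin{remark}
The sketch in PR uses the bound $d_t=O(b_n)$ at every date. Near a jump, and under (W1) near an end where $f$ does not vanish, the bias is instead of order one over about $nb_n$ dates. Under (W3), $d$ is large only before a break and $d'$ only after it, so their product stays small.
\end{remark}

\section{Conclusion}\label{concl}

Uniformly in the bandwidth, kernel centering moves all the powers autocorrelations by the same deterministic amount, up to $o_p(n^{-1/2})$. Two elementary bounds suffice to prove this. The shift is negligible for normalized weights when the mean has no jump, and for one-sided weights in the whole model of PR. These conclusions are asymptotic, and the finite sample merits of the three choices are not examined here.

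\section*{References}
\begin{description}
\item[]{\sc Casini, A., Deng, T., and Perron, P.} (2021) Theory of low frequency contamination from nonstationarity and misspecification: consequences for HAR inference. \texttt{arXiv:2103.01604}.
\item[]{\sc de Jong, R.M., and Davidson, J.} (2000) Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices. \textit{Econometrica} 68, 407--423.
\item[]{\sc Hoeffding, W., and Robbins, H.} (1948) The central limit theorem for dependent random variables. \textit{Duke Mathematical Journal} 15, 773--780.
\item[]{\sc M\"uller, H.-G.} (1992) Change-points in nonparametric regression analysis. \textit{Annals of Statistics} 20, 737--761.
\item[]{\sc Newey, W.K., and Robins, J.M.} (2018) Cross-fitting and fast remainder rates for semiparametric estimation. \texttt{arXiv:1801.09138}.
\item[]{\sc Parzen, E.} (1957) On consistent estimates of the spectrum of a stationary time series. \textit{Annals of Mathematical Statistics} 28, 329--348.
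\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2014) Testing second-order dynamics for autoregressive processes in presence of time-varying variance. \textit{Journal of the American Statistical Association} 109, 1099--1111.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2021) Powers correlation analysis of non-stationary illiquid assets. \texttt{arXiv:2104.04472}.
\item[]{\sc Ra\"{\i}ssi, H.} (2022) On the dependence structure of the trade/no trade sequence of illiquid assets. \texttt{arXiv:2203.08223}.
\item[]{\sc Sherman, R.P.} (1994) Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. \textit{Annals of Statistics} 22, 439--459.
\item[]{\sc Tecuapetla-G\'omez, I., and Munk, A.} (2017) Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. \textit{Scandinavian Journal of Statistics} 44, 346--368.
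\item[]{\sc Truquet, L.} (2017) Parameter stability and semiparametric inference in time-varying ARCH models. \textit{Journal of the Royal Statistical Society B} 79; \texttt{arXiv:1506.02984}.
\end{description}

\newpage
\section*{Proofs}

We use two textbook results on sums of independent centered variables. Doob's inequality states that their real or complex partial sums satisfy $E\max_{i\le\ell}|T_i|^q\le(q/(q-1))^qE|T_\ell|^q$ for $q>1$. Lyapunov's theorem states that the row sums of an array of such real variables converge in law to $\mathcal N(0,\tau^2)$ if the sum of the variances tends to $\tau^2$ and the sum of the fourth moments tends to zero.

Sequences indexed by $1,\dots,n$ are extended by zero to $\mathbb Z$. We write
\[
\ip xy=\sum_tx_ty_t,\qquad (L^hx)_t=x_{t-h},\qquad V(x)=\sum_t|x_{t+1}-x_t|,
\]
and $*$ for convolution. Summable sequences satisfy
\begin{equation}\label{tv}
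\|x\|_\infty\le V(x)/2,\qquad V(xy)\le V(x)V(y),\qquad V(x*y)\le\|x\|_1V(y).
\end{equation}
Put $\eps=X-\mu$ and $\gamma_0(h)=n^{-1}\ip{\eps}{L^h\eps}$. Throughout, $n$ is large, and all constants $C$ and order symbols are uniform in $b\in\mathcal B_n$. The denominators below are positive on an event whose probability tends to one.

\begin{proof}[Proof of Proposition \ref{clt}]
Fix $\alpha\in\mathbb R^m$ and let $U_t=\eps_t\sum_{h=1}^m\alpha_h\eps_{t-h}$. These variables are centered and uncorrelated, with bounded fourth moments. By Riemann sums, $n^{-1}\sum_tEU_t^2\to|\alpha|^2\int_0^1s^2$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $q=\lfloor n^{1/4}\rfloor$, the last possibly shorter, and discard the first $m$ terms of each. The discarded part of $n^{-1/2}\sum_tU_t$ has variance $O(1/q)$. What remains of each block involves only the $\eps_t$ of that block. These contributions are thus independent, and their fourth moments sum to $O(n^{-2}(n/q)q^4)=o(1)$. Lyapunov's theorem and the Cram\'er--Wold device give
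\[
\sqrt n\,(\gamma_0(h))_{1\le h\le m}\stackrel{d}{\longrightarrow}\mathcal N(0,\zeta S^2I_m).
\]
Also $\gamma_0(0)=S+O_p(n^{-1/2})$ by Chebyshev's inequality. Hence $\widehat\Gamma_{ns,\sigma}$ satisfies
\begin{equation}\label{oracle}
\widehat\Gamma=S^{-1}(\gamma_0(h))_{1\le h\le m}+o_p(n^{-1/2}),
\end{equation}
and has the stated limit.

If $v$ is constant, then $p^\star=\lambda\mu$ with $\lambda-1=\sum_t\eps_t/\sum_t\mu_t=O_p(n^{-1/2})$. Since $\ip{\mu}{L^{\pm h}\eps}=O_p(\sqrt n)$, replacing $\mu$ by $p^\star$ in \eqref{def} changes $n\gamma(h)$ by $O_p(1)$. So \eqref{oracle} also holds for $\widehat\Gamma_{ns}$.
\end{proof}

We next record the properties of the weights. Put $N=nb_n$. Assumption \ref{A3} gives
\[
\sqrt n\log n=o(N),\qquad N=o(n^{3/4}).
\]
Let $k_j=(nb)^{-1}K(j/(nb))$ for $j\in\mathbb Z$. As $K$ is monotone on $[0,\infty)$, comparison with integrals gives
\begin{equation}\label{sums}
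\sum_{j\ge1}k_j=\frac12+O(1/N),\qquad \sum_{j\ge1}jk_j\le\int_0^\infty(1+nbu)K(u)\,du=O(N).
\end{equation}
Let $\iota$ be the indicator of $\{1,\dots,n\}$. Each smoother has the form $x\mapsto c\,(k*x)$. Under (W1), $c=\iota$. Under (W2), $c=\iota/(k*\iota)$, and \eqref{sums} shows that $k*\iota\ge\sum_{1\le j\le(n-1)/2}k_j\ge1/3$ on $\{1,\dots,n\}$. Under (W3), $c=\iota$, and $k_j$ is replaced by $2k_j1_{\{j<0\}}$ for $W$ and by $2k_j1_{\{j>0\}}$ for $W'$. In all cases, monotonicity and \eqref{tv} give
\begin{equation}\label{weights}
V(c)\le C,\qquad \|k\|_1\le C,\qquad V(k)\le C/N.
\end{equation}
The bias satisfies
\begin{equation}\label{bias}
|d_t|\le C/N+C\sum_jk_j|\mu_t-\mu_{t-j}|,\qquad 1\le t\le n.
\end{equation}
For (W1) and (W3), this is because $\sum_jk_j=1+O(1/N)$. For (W2) the rows of $W$ sum to one, so \eqref{bias} holds even with the sum restricted to $1\le t-j\le n$. Now $V(\mu)\le C$ and $\|\mu-L^j\mu\|_1\le|j|V(\mu)$. Summing \eqref{bias} over $t$, and applying \eqref{tv} to $d=\mu-c\,(k*\mu)$, we obtain
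\begin{equation}\label{small}
\|d\|_1\le CN,\qquad V(d)\le C.
\end{equation}
The same bounds hold for $d'$. The next lemma, which applies to $W'$ as well as $W$, provides the uniformity in the bandwidth.

\begin{lemma}\label{key}
Let each of $(y_t)_{1\le t\le n}$ and $(z_t)_{1\le t\le n}$ consist of independent centered variables with uniformly bounded fourth moments. The two sequences may depend on each other. For fixed $h\in\mathbb Z$ and $A>0$,
\begin{itemize}
\item[(i)] $\|Wz\|_2^2+|\ip{L^hy}{Wz}|=o_p(\sqrt n)$, uniformly in $b\in\mathcal B_n$;
\item[(ii)] $\ip xz=o_p(\sqrt n)$, uniformly over all $x$ with $V(x)+\|x\|_1/N\le A$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $\mathcal Fx(\omega)=\sum_tx_te^{it\omega}$ for $|\omega|\le\pi$. We have $|\mathcal Fk|\le\|k\|_1$ and $|(1-e^{i\omega})\mathcal Fk(\omega)|\le V(k)$. By \eqref{weights},
\[
|\mathcal Fk(\omega)|\le\frac{C}{1+N|\omega|}.
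\]
Let $M(\omega)=\max_{j\le n}|\sum_{t\le j}y_te^{it\omega}|$. Summation by parts gives $|\mathcal F(cL^hy)|\le V(c)M$. Since $\ip{L^hy}{Wz}=\ip{cL^hy}{k*z}$, Parseval's identity yields
\[
\|Wz\|_2^2+|\ip{L^hy}{Wz}|\le C\int_{-\pi}^{\pi}\frac{|\mathcal Fz(\omega)|^2+M(\omega)^2}{1+N|\omega|}\,d\omega .
\]
The right side does not involve $b$. By Doob's inequality, the numerator has mean at most $Cn$ for every $\omega$. The integral therefore has mean $O(nN^{-1}\log n)=o(\sqrt n)$, and Markov's inequality applies.

(ii) Cut $\mathbb Z$ into blocks of $\ell=\lceil N\rceil$ consecutive integers. Let $Z$ be the largest modulus of a sum of the $z_t$ over an initial segment of a block. Only $O(n/\ell)$ blocks contribute, and each block sum has fourth moment $O(\ell^2)$. By Doob's inequality, $EZ^4=O(n\ell)=o(n^2)$.

If $x$ has variation $V_B$ within a block $B$, its last value in $B$ has modulus at most $\ell^{-1}\sum_{t\in B}|x_t|+V_B$. Summing by parts in each block, we get
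\[
|\ip xz|\le Z\big(\|x\|_1/\ell+2V(x)\big)\le 2AZ=o_p(\sqrt n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Let $Y=X$ for the statistic indexed by $ns,\sigma$. For the one indexed by $ns$, let $Y=\kappa_1v^\delta a$, where $v$ is constant. In both cases $EY=\mu$, and Lemma \ref{key} applies to $\eps$ and $\xi=Y-\mu$. With $F=WY$ and $F'=W'Y$,
\[
X-F=\eps+d-W\xi,\qquad X-F'=\eps+d'-W'\xi .
\]
Fix $0\le h\le m$ and expand $\ip{X-F}{L^h(X-F')}$ into nine terms. One is $n\gamma_0(h)$. Another is $\ip d{L^hd'}=nS\beta_n(b)+O(1)$, by \eqref{small}. The three terms
\[
\ip{W\xi}{L^h\eps},\qquad \ip{\eps}{L^hW'\xi},\qquad \ip{W\xi}{L^hW'\xi}
\]
are $o_p(\sqrt n)$ by Lemma \ref{key}(i) and the Cauchy--Schwarz inequality. Each of the last four pairs $\eps$ or $\xi$ with one of
\[
L^{-h}d,\qquad L^hd',\qquad (W')^\top L^{-h}d,\qquad W^\top L^hd' .
\]
A transposed smoother multiplies by $c$ and then convolves with $(k_{-j})$. By \eqref{tv} and \eqref{weights}, these four sequences inherit the bounds \eqref{small}, so Lemma \ref{key}(ii) applies. Thus
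\begin{equation}\label{expansion}
n^{-1}\ip{X-F}{L^h(X-F')}=\gamma_0(h)+S\beta_n(b)+o_p(n^{-1/2}).
\end{equation}

For $\widetilde\Gamma_{ns}$, the centerings are $(Wa)^\star=\lambda F$ and $(W'a)^\star=\lambda'F'$, with $\lambda=\sum_tX_t/\sum_tF_t$ and $\lambda'$ defined likewise. We check that \eqref{expansion} survives this rescaling. By \eqref{small} and Lemma \ref{key}(i),
\[
\|F-\mu\|_1\le\|d\|_1+\sqrt n\,\|W\xi\|_2=o_p(n^{3/4}).
\]
As $n^{-1}\sum_t\mu_t\to\int_0^1f>0$, this gives $\lambda-1=o_p(n^{-1/4})$. The same holds for $F'$ and $\lambda'$. Since $a$ is binary, $F$ and $F'$ are bounded. Lemma \ref{key} gives $\ip{F-\mu}{L^h\eps}=o_p(\sqrt n)$, so
\[
\ip F{L^h(X-F')}=\ip\mu{L^h\eps}+\ip{F-\mu}{L^h\eps}+\ip F{L^h(\mu-F')}=o_p(n^{3/4}).
\]
Symmetrically, $\ip{X-F}{L^hF'}=o_p(n^{3/4})$. Rescaling therefore changes the inner product in \eqref{expansion} by
\[
(|\lambda-1|+|\lambda'-1|)\,o_p(n^{3/4})+|\lambda-1|\,|\lambda'-1|\,O(n)=o_p(\sqrt n).
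\]

Finally, \eqref{small} gives $\beta_n(b)=O(b_n)=o(n^{-1/4})$. The right side of \eqref{expansion} is thus $S+o_p(n^{-1/4})$ for $h=0$, and $o_p(n^{-1/4})$ for $h\ge1$. Taking ratios, the $h$th component of $\widetilde\Gamma$ is $S^{-1}\gamma_0(h)+\beta_n(b)+o_p(n^{-1/2})$. Subtracting \eqref{oracle} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{when}]
We know that $\beta_n(b)=O(b_n)$, $\sqrt n\,b_n^2\to0$ and $\sqrt n\,b_n\to\infty$. By Propositions \ref{clt} and \ref{main}, it suffices to show that $\ip d{d'}=O(nb_n^2)$ when the stated conditions hold, and that $\|d\|_2^2\ge N/C$ when they fail. Changing $f$ at finitely many points changes $d$ and $d'$ by $O(1)$ in $\ell^1$, and hence $\ip d{d'}$ by $O(1)$. We may therefore take $f$ left-continuous on $(0,1]$.

Suppose that the condition in (i) or (ii) holds. Then $f$ is Lipschitz on $(0,1]$, and in case (i) its extension by zero is Lipschitz on $\mathbb R$. By \eqref{sums} and \eqref{bias}, $|d_t|\le C/N+CN/n\le Cb_n$. Hence $\|d\|_2^2=O(nb_n^2)$.

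For (iii), let $3\rho$ be the shortest length among finitely many open intervals on which $f$ is Lipschitz and which cover $(0,1]$ up to a finite set. Apart from $O(1)$ dates, $t/n$ lies in one of these intervals, at distance more than $\rho$ from one of its ends. If this is the right end, then $|\mu_t-\mu_{t+j}|\le Cj/n$ for all $j\ge1$, by the Lipschitz property when $j\le\rho n$ and by boundedness otherwise. So $|d_t|\le Cb_n$ by \eqref{bias}. If it is the left end, $|d'_t|\le Cb_n$ in the same way. Therefore
\[
|\ip d{d'}|\le Cb_n(\|d\|_1+\|d'\|_1)+O(1)=O(nb_n^2).
\]

For the lower bounds, note that the increments of $k*\mu$ and $k*\iota$ are at most $CV(k)$ in modulus. Under (W1) or (W2), $W\mu$ thus has increments $O(1/N)$ within $\{1,\dots,n\}$. Suppose that $f$ has a jump of size $J\ne0$ at $u$, and let $\tau=\lfloor nu\rfloor$. For a small fixed $\rho>0$ and all $1\le j\le\rho N$,
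\[
|d_{\tau+j}-d_{\tau-j}|\ge|J|-C\rho-o(1)\ge|J|/2 .
\]
Hence $\|d\|_2^2\ge\lfloor\rho N\rfloor J^2/8$.

Last, consider (W1) with $f(0+)>0$. Since $|\mu_{1+j}-f(0+)|\le C(1+j)/n$ for all $j\ge0$, \eqref{sums} gives $(W\mu)_1=f(0+)/2+o(1)$. For small $\rho$ and $1\le t\le\rho N$, it follows that
\[
d_t\ge f(0+)/2-C\rho-o(1)\ge f(0+)/4,
\]
and again $\|d\|_2^2\ge N/C$. The case $f(1-)>0$ is symmetric.
\end{proof}

\end{document}
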